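\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dist}{\mathrm{dist}}

\theoremstyle{definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}

\begin{document}

\title{On Minimal Spectral Factors with Uniformly Bounded Phase Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastically minimal spectral factor of a real rational discrete-time spectral density may have each of its zeroes and poles on either side of the unit circle. The choice affects only the phase, and we ask how close to linear the phase can be made. For the minimum-phase factor the deviation may be proportional to the McMillan degree. We prove that there is always a minimal spectral factor, in general a-causal, for which the deviation is at most an absolute constant. More generally, every convex combination of phases of minimal spectral factors is attained to within an absolute constant. In the matrix case, ``phase'' means the argument of the determinant of the Smith--McMillan form; jumps of $\pi$ at zeroes and poles on the circle are disregarded. The constant is large, but it does not depend on the degree, on the matrix size, or on the distance of the zeroes and poles from the circle. The proof rests on a new balancing theorem for harmonic measures.
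\end{abstract}

\section{Introduction and problem definition}

Since the work of Youla \cite{Youla}, the factorization $\Phi(z)=W^\top(1/z)W(z)$ of a rational spectral density has been a basic tool of control, estimation and filter design. The classical solution is the outer, or minimum-phase, factor. It is only one of many factors of least McMillan degree. Baggio and Ferrante proved in \cite{BF1} that the poles and the zeroes of a minimal factor can be confined to any two regions compatible with the symmetry $z\mapsto 1/z$. In \cite{BF2}, the starting point of this paper, they proved that the two regions determine the factor up to a constant orthogonal matrix (the statement there is for factors without zeroes or poles on the unit circle). In \cite{BF3} they parametrized all minimal factors by the divisors of an all-pass function.

These results describe the freedom that remains once the degree is minimal: one decides on which side of the circle each zero and each pole lies. They do not say what this freedom can achieve. All the factors have the same magnitude, so the question concerns the phase. \emph{Which phase responses can be approximated by minimal spectral factors of a given density? In particular, how close can one get to linear phase?}

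The question is an old one in filter design, where a phase response is often shaped by selecting zeroes \cite{GKM}. The best known instance is Daubechies' construction of ``least asymmetric'' wavelets by a search over the possible selections \cite[Ch.~8]{Dau}. With $N$ zeroes and poles there are exponentially many selections, and the phase of the outer factor may be at a distance of order $N$ from every linear function. We know of no earlier bound on the best selection that is independent of the density.

In this paper we show that the best selection is always within an \emph{absolute constant} of linear phase. We also show that the set of phases of the minimal factors is convex up to an absolute constant. The density may be rank-deficient or improper, and may have zeroes and poles on or arbitrarily near the circle. For matrices, the phase is that of the determinant (Definition \ref{def:phase}). The factor obtained is in general a-causal, and a multiple zero or pole may have to be divided between the two sides of the circle. For a Laurent polynomial density, the factor with nearly linear phase can be taken causal.

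The problem reduces to choosing signs so that a signed sum of $N$ increasing functions, the phases of first-order all-pass sections, is uniformly small. Random signs give a bound of order $\sqrt N$, and standard rounding arguments give $\log N$. For arbitrary increasing functions $\log N$ cannot be improved, by the three-permutation example of Newman, Neiman and Nikolov \cite{NNN}. The closest earlier results known to us are of two kinds. Hoffman \cite{Hof} split a Blaschke product into two factors whose \emph{moduli} are comparable, up to powers, away from the zeroes. Karnin and Liberty \cite{KL} and Tai \cite{Tai} obtained bounded discrepancy, in fixed dimension, for kernels such as the Gaussian of \emph{one} fixed width; Lemma \ref{lem:layer} below is a result of that type. The difficulty here is that arbitrarily many widths occur together, and each may contribute an error of order one. We use the vector balancing theorems of \cite{BeFi,BG} and the rounding argument of \cite{LSV}. The handling of distant clusters through their moments is borrowed from the multipole method \cite{GR}.

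{\noindent\bfseries Paper structure.} Ancillary results on rational matrices, signed sums and partitions of the line are collected in \S II. The main theorem is stated and proved in \S III. Some remaining questions are listed in \S IV.

{\noindent\bfseries Notation.} $\D$, $\T$ and $\overline\C$ are the open unit disc, the unit circle and the extended plane, and $j=\sqrt{-1}$. For a real rational matrix $G$ we put $G^*(z):=G^\top(1/z)$. Its pole and zero degrees at $\alpha\in\overline\C$ are $\delta_p(G;\alpha)$ and $\delta_z(G;\alpha)$, and its McMillan degree is $\delta_M(G)=\sum_\alpha\delta_p(G;\alpha)$. The symbols $\lesssim$ and $O(\cdot)$, and the words ``boundedly many'', refer to absolute constants. In particular, these constants never depend on the parameter $K$ introduced in Definition \ref{def:corr}.

\section{Preliminary results}

\subsection{Minimal spectral factors}

\begin{Definition}[Spectrum, minimal spectral factor]
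A spectrum is a nonzero $\Phi=\Phi^*\in\R(z)^{n\times n}$ that is positive semi-definite on $\T$ wherever it is finite. If $\Phi$ has normal rank $r$, a (stochastically) minimal spectral factor is a matrix $W\in\R(z)^{r\times n}$ with $\Phi=W^*W$ and $\delta_M(W)=\frac12\delta_M(\Phi)$.
\end{Definition}

We use two known facts. First, every spectrum has a minimal spectral factor without poles or zeroes in $\{z\in\overline\C:|z|>1\}$, called outer, and one without poles or zeroes in $\D$ \cite[Thm.~1]{BF1}. Second, let $G$ have full column rank and $H$ full row rank. Then, at every point, $\delta_p$ is subadditive and $\delta_z-\delta_p$ is additive over the product $GH$; for the latter see \cite[proof of Lemma 2]{BF2}. The next lemma is in the spirit of \cite{BF3}, and we give a direct proof.

\begin{Lemma}\label{lem:flip}
Let $\Phi$ be a spectrum.
\begin{enumerate}
\item Every minimal spectral factor satisfies $\delta_p(W;\alpha)+\delta_p(W;1/\overline\alpha)=\delta_p(\Phi;\alpha)$ for all $\alpha\in\overline\C$, and likewise for $\delta_z$.
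\item For $\alpha\in\D$, let $0\le p(\alpha)\le\delta_p(\Phi;\alpha)$ and $0\le q(\alpha)\le\delta_z(\Phi;\alpha)$ be integers that are unchanged by $\alpha\mapsto\overline\alpha$. Then some minimal spectral factor has $\delta_p(W;\alpha)=p(\alpha)$ and $\delta_z(W;\alpha)=q(\alpha)$ for all $\alpha\in\D$.
\end{enumerate}
\end{Lemma}

\begin{proof}
1) Subadditivity gives ``$\ge$'' for the poles. Summing over $\alpha$ and using minimality forces equality. The identity for the zeroes follows from the additivity of $\delta_z-\delta_p$.

2) Write the outer factor as $W_-=EDF$, with $D$ its Smith--McMillan form and $E,F$ real unimodular. By 1), $D$ has the same degrees as $\Phi$ in $\D$. Choose a real diagonal matrix $\Delta$, whose diagonal entries are quotients of finite Blaschke products, as follows. Its zeroes in $\D$ cancel the unwanted poles of $D$, and its poles in $\D$ cancel the unwanted zeroes. Put $G:=\Delta E^{-1}$, and let $H$ be a spectral factor of $(GG^*)^{-1}$ without poles or zeroes in $\D$. Then $V:=HG$ satisfies $V^*V=I$, so $W:=VW_-=H\Delta DF$ is a spectral factor of $\Phi$. It has the required degrees in $\D$, and the degrees of $W_-$ on $\T$. For $|\beta|>1$,
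\[
\delta_p(W;\beta)\le\delta_p(V;\beta)=\delta_z(V;1/\beta)=\delta_z(\Delta;1/\beta),
\]
which is the number of poles removed at $1/\beta$. Hence $\delta_M(W)\le\delta_M(W_-)$, and $W$ is minimal.
\end{proof}

\subsection{Signed sums of harmonic measures}

A point $z=x+jy$ with $y>0$ has \emph{abscissa} $x$ and \emph{height} $y$. The harmonic measure of $(-\infty,t]$ seen from $z$ is
\[
F_z(t):=\frac12+\frac1\pi\arctan\frac{t-x}{y}.
\]
If $|x-a|\le\rho$, $y\le\rho$ and $|t-a|\ge2\rho$, then
\begin{equation}\label{eq:exp}
F_z(t)=\mathbf 1_{t\ge a}-\frac{y}{\pi(t-a)}\Big(1+O\Big(\frac{\rho}{|t-a|}\Big)\Big),\qquad
F_z'(t)=\frac{y}{\pi(t-a)^2}\Big(1+O\Big(\frac{\rho}{|t-a|}\Big)\Big).
\end{equation}
Sets of points are finite and may contain repetitions. If the points of $B$ carry signs $\varepsilon_z=\pm1$, we put
\[
f_B:=\sum_{z\in B}\varepsilon_zF_z,\qquad m_B:=\sum_{z\in B}\varepsilon_z,\qquad M_B:=\sum_{z\in B}\varepsilon_z\,\mathrm{Im}\,z .
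\]
We call $m_B$ the \emph{charge} and $M_B$ the \emph{moment} of $B$. To \emph{reverse} $B$ is to change all its signs.

We often use Abel's inequality: if every sum of consecutive $u_i$ has modulus at most $U$, and $(w_i)$ is monotone, then $|\sum w_iu_i|\le3U\max|w_i|$.

\begin{Lemma}\label{lem:vec}
Let $v_1,\dots,v_N\in\R^d$.
\begin{enumerate}
\item If all $\|v_i\|_1\le1$, there are signs with $\|\sum_i\varepsilon_iv_i\|_\infty\le2$.
\item If all $\|v_i\|_\infty\le1$, there are signs with $\|\sum_{i\le k}\varepsilon_iv_i\|_\infty\le2d$ for every $k$.
\end{enumerate}
\end{Lemma}
\begin{proof}
See Beck and Fiala \cite{BeFi} for 1), and B\'ar\'any and Grinberg \cite{BG} for 2).
\end{proof}

In the next two lemmata, $Q$ is an interval of length at most $s$ that contains the abscissae of $B$, and $x_Q$ is a point of $Q$. We put
\[
E_B(t):=\pi f_B'(t)-\frac{M_B}{(t-x_Q)^2},\qquad d:=\dist(t,Q).
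\]

\begin{Lemma}\label{lem:layer}
Let all heights in $B$ lie in $(h,2h]$, where $h\le s$. Then $B$ can be signed so that $|f_B|\lesssim1$, $|f_B'|\lesssim1/h$, $|M_B|\lesssim h$, and $|E_B(t)|\lesssim s^2/d^3$ for $d\ge s/2$.
\end{Lemma}

\begin{proof}
Let $S$ be the part of $B$ in a square $[ih,(i+1)h)\times(h,2h]$ with centre $z_0$. On $S$, the variable $\zeta:=(z-z_0)/(1.2h)$ has modulus at most $0.6$. The real and imaginary parts of $(\zeta/0.8)^l$, $l\ge0$, form a vector of $\ell^1$-norm at most $8$. Apply Lemma \ref{lem:vec}.1 to longer and longer truncations. Since there are finitely many signings, one of them has $|\sum_S\varepsilon_z\zeta^l|\lesssim0.8^l$ for all $l$. A bounded real harmonic function on the disc $|\zeta|<1$ has the form $u=\mathrm{Re}\sum c_l\zeta^l$ with $|c_l|\le2\sup|u|$. Hence $|\sum_S\varepsilon_zu(z)|\lesssim\sup|u|$.

The functions $1$, $y$, $F_z(t)$ and $F_z'(t)$ are harmonic in $z$. Therefore $m_S$, $M_S/h$, $f_S$ and $hf_S'$ are $O(1)$. Let $x_S$ be the abscissa of a point of $S$. The remainders in (\ref{eq:exp}) are also harmonic in $z$, so
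\[
f_S(t)=m_S\mathbf 1_{t\ge x_S}-\frac{M_S}{\pi(t-x_S)}+O\Big(\frac{h^2}{|t-x_S|^2}\Big),\qquad
\pi f_S'(t)=\frac{M_S}{(t-x_S)^2}+O\Big(\frac{h^2}{|t-x_S|^3}\Big)
\]
for $|t-x_S|\ge6h$. These formulas hold trivially for $h/2\le|t-x_S|\le6h$.

Order the squares from left to right. By Lemma \ref{lem:vec}.2 we can reverse some of them so that all partial sums of $(m_S,M_S/h)$ are $O(1)$. Now sum the formulas over $S$, treating the boundedly many squares near $t$ separately. The main terms are handled by Abel's inequality on each side of $t$, and the remainders are absolutely summable. This proves the first three bounds. For the last one, apply Abel's inequality with the weights $(t-x_S)^{-2}-(t-x_Q)^{-2}=O(s/d^3)$, and note that there are $O(s/h)$ squares.
\end{proof}

\begin{Definition}[Corrector]\label{def:corr}
Let $K\ge3$ be an odd integer. A corrector is a set of $K+1$ points, consisting of a \emph{leader} $a+jy_a$ and of $K$ \emph{followers} of height at most $y_a/(100K)$. Its \emph{anchor} is $a$. Its \emph{zone} is $(a-\ell_a,a+\ell_a)$, where $\ell_a$ is $1000$ times the largest of $y_a$ and the distances from $a$ to the abscissae of the followers.
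\end{Definition}

Every even charge of modulus at most $K-1$ can be given to a corrector with either sign of the leader. Thus the charge and the sign of the moment can be chosen independently. Sets that contain no corrector are easy to balance.

\begin{Lemma}\label{lem:flat}
Let $B$ have heights at most $s$ and contain no corrector. Then $B$ can be signed so that
\begin{equation}\label{eq:block}
|f_B|\lesssim\sqrt K,\qquad |M_B|\lesssim s,\qquad |E_B(t)|\lesssim\sqrt K\,s^2/d^3\quad\text{for }d\ge s/2 .
\end{equation}
\end{Lemma}

\begin{proof}
Let $y^*$ be the largest height. The points higher than $y^*/(100K)$ fall into $O(\log K)$ dyadic layers, which we sign by Lemma \ref{lem:layer}. Fewer than $K$ points remain. Their heights add up to at most $s$, so they satisfy the last two bounds with any signs. Divide $\R$ into $\lceil\sqrt K\rceil$ intervals, on each of which the sum of their functions $F_z$ increases by at most $\sqrt K$. Lemma \ref{lem:vec}.1 gives signs for which the signed increment on each interval is at most $2$ in modulus. This yields the first bound.
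\end{proof}

Consider now a family of signed correctors with pairwise disjoint zones, and let $X$ be the set of their anchors. Write $f_a,m_a,M_a$ for the function, charge and moment of the corrector anchored at $a$. Its \emph{tail} is $T_a(t):=f_a(t)-m_a\mathbf 1_{t\ge a}$. For $Y\subset X$ put
\[
T_Y:=\sum_{a\in Y}T_a,\qquad \|Y\|:=\max_{I\text{ interval}}\Big|\sum_{a\in Y\cap I}M_a\Big| .
\]

\begin{Lemma}\label{lem:tail}
The tails have the following properties.
\begin{enumerate}
\item $|T_a|\le K+1$. If $|t-a|\ge\ell_a/2$, then $y_a/4\le|t-a|\,|T_a(t)|\le y_a$, and $(a-t)T_a(t)$ has the sign of the leader.
\item If $|t-a|\ge\max\{d,\ell_a/2\}$ for all $a\in Y$, where $d>0$, then $|T_Y(t)|\lesssim\|Y\|/d$ and $|T_Y'(t)|\lesssim\|Y\|/d^2$.
\item If moreover $|t-a|\le2d$ for all $a\in Y$, then $\|Y\|\lesssim d\max_I|T_{Y\cap I}(t)|$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The first bound is obvious. For $|t-a|\ge\ell_a/2$, the relative error in the first formula of (\ref{eq:exp}) is below $1/100$. The heights of the followers add up to at most $y_a/100$. This proves 1), and also gives $y_a\le2|M_a|$ and
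\[
T_a(t)=-\frac{M_a}{\pi(t-a)}+O\Big(\frac{y_a\ell_a}{|t-a|^2}\Big),\qquad
T_a'(t)=\frac{M_a}{\pi(t-a)^2}+O\Big(\frac{y_a\ell_a}{|t-a|^3}\Big).
\]
The intervals $(a-\ell_a/4,a+\ell_a/4)$ are disjoint, so comparison with an integral gives $\sum_{a\in Y}\ell_a/|t-a|^2\lesssim1/d$. Now 2) follows from Abel's inequality on each side of $t$, together with $y_a\le2\|Y\|$. For 3), solve the first formula for $M_a$ and use Abel's inequality together with $y_a\le8d\,|T_a(t)|$.
\end{proof}

\subsection{A tree of intervals}

Let $X\subset[\frac13,\frac23]$ be finite and nonempty. The components of $\R\setminus X$ are its \emph{gaps}. For $a\in X$, let $w(a)\in(0,\infty]$ be the length of the longer gap adjacent to $a$. Put $b:=1000$ and $s_k:=b^{-k}$.

We construct nested partitions of the \emph{root} $[0,1)$ into half-open \emph{cells}. The cells of level $k$ have lengths in $[s_k/4,s_k]$, and each endpoint $c$ introduced at level $k$ satisfies
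\begin{equation}\label{eq:cut}
|c-a|\ge\tfrac1{30}\min\{w(a),s_k\}\qquad\text{for all }a\in X.
\end{equation}
To do so, divide each cell of level $k-1$ into equal parts of length between $s_k/2$ and $3s_k/4$. Then move each new endpoint within the window of length $s_k/4$ centred at it. The points $a$ that can violate (\ref{eq:cut}) in this window lie in an interval of length $s_k/2$. Apart from the two extreme ones, their values $w(a)$ add up to at most $s_k$. The forbidden set therefore has measure at most $\frac2{30}\cdot3s_k<s_k/4$, and an admissible position exists.

A cell has at most $4b$ children. We write $s(Q):=s_k$ if $Q$ has level $k$, and $Q_k(t)$ for the cell of level $k$ that contains $t$. The sequence $Q_0(t),Q_1(t),\dots$ is the \emph{path} of $t$.

\begin{Definition}[Spine, generation]
Order $X$ by decreasing $w$, breaking ties once and for all. A cell $Q$ is \emph{spinal} if it meets $X$ and the first point $a$ of $X\cap Q$ in this order has $w(a)\ge s(Q)$. The child containing $a$, and the step from $Q$ to that child, are then called \emph{principal}. That child is again spinal, with the same first point. A maximal chain of cells joined by principal steps is a \emph{spine}, and the point $a$ to which it shrinks is its \emph{tip}.

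The \emph{generation} $\gamma(Q)$ is the number of non-principal steps from the root to $Q$. We put $\gamma_k(t):=\gamma(Q_k(t))$ and, for $a\in X$, $\gamma(a):=\lim_k\gamma_k(a)$.
\end{Definition}

\begin{Lemma}\label{lem:tree}
Let $a\in X$ and $t,t'\in[0,1)$.
\begin{enumerate}
\item If $w(a)\ge s_k$, then $a$ is at distance at least $s_k/30$ from the complement of $Q_k(a)$.
\item If $w(a)\ge s_k$, then the path of $a$ has at most one non-principal step from level $k$ onwards.
\item If $|t-t'|\le s_k$, then $|\gamma_k(t)-\gamma_k(t')|\le1$.
\item The generations of two consecutive points of $X$ differ by at most $3$.
\end{enumerate}
\end{Lemma}

\begin{proof}
1) follows from (\ref{eq:cut}).

2) All cells $Q_l(a)$ with $l\ge k$ are spinal. A point of $X\cap Q_k(a)$ with $w\ge s_k$ must be the leftmost or the rightmost one. So at most one point of $Q_k(a)$ precedes $a$ in the order. Only the step that separates $a$ from this point is non-principal.

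3) By 1), the principal child of a cell of level $l$ is farther than $s_{l+1}$ from the complement of that cell. Hence, if $Q_l(t)\ne Q_l(t')$ and $l<k$, the next step is non-principal for both points. The two counts can differ only at the step where the paths separate.

4) Let $k$ be the first level for which $s_k$ does not exceed the distance between the two points. By 2), $0\le\gamma-\gamma_{k-1}\le2$ at both points. Now apply 3) at level $k-1$.
\end{proof}

\section{The main theorem}

\begin{Definition}[Phase]\label{def:phase}
Let $W$ be a minimal spectral factor, and let $d_W$ be the determinant of its $r\times r$ Smith--McMillan form. The phase of $W$ is the continuous function $\vartheta_W$ on $[0,2\pi]$, with $\vartheta_W(0)=0$, such that the finite values of $d_W(e^{j\omega})e^{-j\vartheta_W(\omega)}$ lie on a fixed line through the origin.
\end{Definition}

If $W$ is square, $d_W$ is a constant multiple of $\det W$. For scalar $W$, $\vartheta_W$ is the usual unwrapped phase response. We also put
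\[
\kappa_\Phi:=\frac14\sum_{\alpha\in\overline\C}\big(\delta_z(\Phi;\alpha)-\delta_p(\Phi;\alpha)\big),
\]
which is zero when $\det\Phi\not\equiv0$.

\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every spectrum $\Phi$.
\begin{enumerate}
\item Some minimal spectral factor $W$ satisfies $|\vartheta_W(\omega)-\kappa_\Phi\omega|\le C$ for all $\omega\in[0,2\pi]$.
\item Let $\vartheta$ be a convex combination of the phases of minimal spectral factors $W_1,\dots,W_m$. Then some minimal spectral factor $W$ satisfies $|\vartheta_W-\vartheta|\le C$ on $[0,2\pi]$. It can be chosen so that each of its poles is a pole of some $W_i$, and each of its zeroes is a zero of some $W_i$.
\end{enumerate}
\end{Theorem}

We derive Theorem \ref{thm:main} from the following balancing theorem, which is proved afterwards.

\begin{Theorem}\label{thm:bal}
There is an absolute constant $C_0$ such that every finite set $P$ of points of the upper half-plane can be signed so that $\big|\sum_{z\in P}\varepsilon_zF_z(t)\big|\le C_0$ for all $t\in\R$.
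\end{Theorem}

Equivalently, every finite Blaschke product has a factorization $B_1B_2$ in which the continuous argument of $B_1/B_2$, over one turn of the circle, oscillates by at most an absolute constant.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\alpha\in\D$ put
\[
\psi_\alpha(\omega):=\int_0^\omega\frac{1-|\alpha|^2}{|e^{j\theta}-\alpha|^2}\,d\theta
=2\pi F_z\big(-\cot\tfrac\omega2\big),\qquad z=j\,\frac{1+\alpha}{1-\alpha}.
\]
A zero of $W$ at $\alpha$ contributes $(\omega+\psi_\alpha)/2$ to $\vartheta_W$. A zero at $1/\overline\alpha$ contributes $(\omega-\psi_\alpha)/2$, which vanishes when $1/\overline\alpha=\infty$. A zero on $\T$ contributes $\omega/2$. Poles contribute the opposite amounts. List the zeroes and the poles of $\Phi$ in $\D$ as $\alpha_1,\dots,\alpha_N$, repeated according to degree. By Lemma \ref{lem:flip}.1,
\begin{equation}\label{eq:phase}
\vartheta_W(\omega)=\kappa_\Phi\omega+\frac12\sum_{i=1}^N\varepsilon_i\psi_{\alpha_i}(\omega).
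\end{equation}
Here $\varepsilon_i=1$ for a zero that $W$ has inside the circle or a pole that it has outside, and $\varepsilon_i=-1$ otherwise. Conjugate points can be given equal signs. By Lemma \ref{lem:flip}.2, every sign vector with this symmetry occurs.

In 2), $\vartheta$ has the form (\ref{eq:phase}) with symmetric coefficients $\lambda_i\in[-1,1]$ in place of the signs. We round the coefficients with $\mathrm{Im}\,\alpha_i>0$ as in \cite{LSV}. First approximate the numbers $(1+\lambda_i)/2$ by dyadic fractions in $[0,1]$ with $l$ digits. Then, for $k=l,\dots,1$, change those that are odd multiples of $2^{-k}$ by $\pm2^{-k}$, with signs given by Theorem \ref{thm:bal}. All the numbers end at $0$ or $1$. Letting $l\to\infty$, we obtain signs with $|\sum(\varepsilon_i-\lambda_i)\psi_{\alpha_i}|\le4\pi C_0$, and with $\varepsilon_i=\lambda_i$ whenever $\lambda_i=\pm1$.

Treat the real $\alpha_i$ in the same way, and copy the signs to the conjugate points. Since $\psi_{\overline\alpha}(\omega)=\psi_\alpha(2\pi)-\psi_\alpha(2\pi-\omega)$, the resulting factor satisfies $|\vartheta_W-\vartheta|\le8\pi C_0$. Each of its signs agrees with the corresponding sign of one of the given factors, which proves the assertion on poles and zeroes. Finally, 1) is the case of the mean of two opposite sign vectors.
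\end{proof}

\begin{Corollary}
A Laurent polynomial spectrum has a minimal spectral factor that is a polynomial in $z^{-1}$ and whose phase is within $C$ of a linear function. In particular, every nonzero real FIR filter can be replaced by one with the same magnitude response, no greater length, and phase within $C$ of linear.
\end{Corollary}

\begin{proof}
Take two minimal factors with all their poles at $0$, one without zeroes outside the circle and the other without zeroes inside. Since $\psi_0(\omega)=\omega$, the mean of their phases is linear by (\ref{eq:phase}). Apply Theorem \ref{thm:main}.2.
\end{proof}

\begin{Remark}
Suppose that the zeroes and poles of $\Phi$ have degree one and lie off $\T$. By Lemma \ref{lem:flip}.1, the factor in Theorem \ref{thm:main} is then the essentially unique one that \cite{BF2} associates with a suitable pair of regions. With multiple zeroes, regions alone do not suffice. For $\Phi=(1-\beta z)^m(1-\beta/z)^m$ with $0<\beta<1$, they give only the four phases $\frac m2(\pm\psi_\beta\pm\omega)$, whose distance from the linear functions is proportional to $m$. Taking $m=1$ and $\beta\to1$ shows that $C\ge\pi/2$. Thus Theorem \ref{thm:main} is optimal apart from the value of the constant.
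\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm:bal}]
The proof has five steps, which we first summarize.
\begin{enumerate}[i)]
\item We set aside a family of correctors with disjoint zones.
\item We sign the other points so that their sum varies by $O(\sqrt K)$ on each gap between anchors. For large $K$, the charges of the correctors can absorb such variations.
\item These charges create tails, which must not accumulate. For one generation of correctors with arbitrary given charges, we choose the signs of the leaders so that the tails cancel.
\item We deduce that the interaction between two generations decays geometrically with their distance.
\item We choose the charges one generation at a time.
\end{enumerate}

\medskip\noindent\emph{Step i): selection of the correctors.}
After a translation and a dilation, we may assume that all abscissae lie in $[\frac13,\frac23]$, that all heights are at most $1$, and that
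\begin{equation}\label{eq:norm}
\sum_{z\in P}\big(F_z(0)+1-F_z(1)\big)\le1 .
\end{equation}
It then suffices to bound $f_P$ on $[0,1]$.

Go through all correctors contained in $P$ in order of increasing $\ell_a$. Select a corrector if its zone misses the zones already selected. The selected correctors are disjoint. Let $X$ be the set of their anchors and $P_0$ the set of the remaining points. If $X=\emptyset$, then $P$ contains no corrector and Lemma \ref{lem:flat} applies. Assume $X\neq\emptyset$, and construct the cells for $X$. Note that $\ell_a\le|a-a'|$ for distinct $a,a'\in X$, so that $\ell_a\le w(a)$. Let $N_a$ be the closed interval of those $t\in\R$ for which $a$ is a nearest point of $X$.

\medskip\noindent\emph{Step ii): the remaining points.}
We show that $P_0$ can be signed so that $f_0:=f_{P_0}$ satisfies
\begin{equation}\label{eq:f0}
|f_0(t)-f_0(a)|\lesssim\sqrt K\qquad(a\in X,\ t\in N_a).
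\end{equation}

Call a cell \emph{active} if $\dist(Q,X)<2000\,s(Q)$. The parent of an active cell is active. Call a cell \emph{terminal} if it is an inactive child of an active cell. Only these two kinds of cell are used in this step. Let $P(Q)$ consist of the points of $P_0$ with abscissa in $Q$ and height at most $s(Q)$. Define the \emph{block} $B(Q)$ to be $P(Q)$ if $Q$ is terminal, and the part of $P(Q)$ above height $s(Q)/b$ if $Q$ is active. The blocks partition $P_0$.

A terminal block contains no corrector. Indeed, such a corrector would have $\ell_a\le1000\,s(Q)$, and its zone would meet a selected zone that is no longer. Then $Q$ would be active. An active block lies in ten dyadic layers. By Lemmata \ref{lem:layer} and \ref{lem:flat}, we can sign every block so that (\ref{eq:block}) holds with $s=s(Q)$, and so that $|f_{B(Q)}'|\lesssim1/s(Q)$ when $Q$ is active. From now on we only reverse unions of blocks.

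Let $\Lambda$ be an absolute constant with $|M_{B(Q)}|\le\Lambda s(Q)$. We shall arrange that
\begin{equation}\label{eq:mom}
|M_{P(Q)}|\le2\Lambda s(Q)\qquad\text{for all }Q.
\end{equation}
We first record three consequences of (\ref{eq:mom}). Each uses (\ref{eq:mom}) only within the cell concerned.

(a) If $d=\dist(t,Q)\ge s(Q)/2$, then
\begin{equation}\label{eq:far}
|f_{P(Q)}'(t)|\lesssim\sqrt K\,s(Q)/d^2 .
\end{equation}
To see this, move the moment of each child $Q'$ from $x_{Q'}$ to $x_Q$. This gives
\[
|E_{P(Q)}(t)|\le\sum_{Q'}|E_{P(Q')}(t)|+O\big(\sqrt K\,s(Q)^2/d^3\big).
\]
Iterate, and use that the sum of $s(Q')^2$ over all descendants of $Q$ is $O(s(Q)^2)$.

(b) Fix $a\in X$. A \emph{piece} of level $k$ is either the block of an active cell of level $k$, or a set $P(Q)$ with $Q$ of level $k$ and $\dist(a,Q)\ge s_k$. Every such piece $Z$ satisfies
\begin{equation}\label{eq:piece}
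|f_Z(t)-f_Z(a)|\lesssim\sqrt K\min\{1,|t-a|/s_k\}\qquad(t\in N_a).
\end{equation}
For $|t-a|\le s_k/2$, this follows from the bounds on the derivatives. For larger $|t-a|$, it is clear if $Z$ is a block. Otherwise, split $Z=P(Q)$ into boundedly many blocks and sets $P(Q')$ with $Q'$ active of level $k+2$. Each such $Q'$ is at distance at least $s_{k+2}$ from $N_a$. Indeed, a closer point $t'\in N_a$ would have $\dist(t',X)=|t'-a|\ge s_k-s_{k+2}$, and $Q'$ would be inactive. Integrating (\ref{eq:far}) gives (\ref{eq:piece}).

(c) Suppose that the gap to the left of $a$ has length at least $4s_k$, and put $R_k(a):=P(Q_k(a))\setminus P(Q_{k+1}(a))$. Then
\begin{equation}\label{eq:ring}
|f_{R_k(a)}(t)|\lesssim\frac{\sqrt K\,s_k}{a-t}\quad\text{for }t\le a-2s_k,\qquad\quad |f_{R_k(a)}(a)|\lesssim\sqrt K .
\end{equation}
The first bound follows by integrating (\ref{eq:far}) from $-\infty$. By Lemma \ref{lem:tree}.1, $R_k(a)$ is a union of boundedly many pieces of levels $k$ to $k+2$. The second bound therefore follows from the first and from (\ref{eq:piece}), both taken at $t=a-2s_k\in N_a$. Symmetrically, if the gap to the right of $a$ has length at least $4s_k$, then $|f_{R_k(a)}(+\infty)-f_{R_k(a)}(a)|\lesssim\sqrt K$.

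We now choose the reversals, working upwards. Only finitely many sets $P(Q)$ are nonempty. The \emph{ring} of an active cell $Q$ is the union of $B(Q)$ and of the sets $P(Q')$ for its non-principal children $Q'$. Once these sets have been treated, we take them one at a time and reverse each, if necessary, so that its moment opposes the running sum. The moment of the ring is then at most $\Lambda s(Q)$ in modulus. If $Q$ is not spinal, its ring is $P(Q)$, and (\ref{eq:mom}) holds.

The cells of a spine are treated together. For each of them, $P(Q)$ is the union of the rings of the spine from $Q$ downwards. So (\ref{eq:mom}) holds on the whole spine, whichever rings we reverse. We attach a vector in $\R^2$ to the ring $R$ of the spine cell of level $k$. Its first coordinate is $f_R(a)$ if the principal child contains a point $a\in X$ whose left gap has length at least $4s_k$, and is $0$ otherwise. There is at most one such point, and $R=R_k(a)$ for it. The second coordinate is defined in the same way from right gaps and $f_R(+\infty)-f_R(a)$. By (c), these vectors are $O(\sqrt K)$. Using Lemma \ref{lem:vec}.2, we reverse rings so that all sums of consecutive vectors are $O(\sqrt K)$. Later reversals act on all rings of this spine at once, and so preserve this property.

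To prove (\ref{eq:f0}), assume by symmetry that $t<a$. Let $k_1$ be the first level with $2s_{k_1}\le a-t$. The gap to the left of $a$ has length at least $4s_{k_1}$. Starting from the root, split $P(Q)$ into its block and the sets of its children whenever $\dist(a,Q)<s(Q)$ and $Q\ne Q_{k_1}(a)$. By Lemma \ref{lem:tree}.1, this divides $P_0\setminus P(Q_{k_1}(a))$ into pieces of level at most $k_1+1$, boundedly many for each level. By (\ref{eq:piece}), they contribute $O(\sqrt K)$ to $f_0(t)-f_0(a)$.

What remains is the union of the $R_k(a)$ with $k\ge k_1$. Their values at $t$ add up to $O(\sqrt K)$ by (\ref{eq:ring}). By Lemma \ref{lem:tree}.2, all but at most one of them are consecutive rings of at most two spines. So their values at $a$ also add up to $O(\sqrt K)$. This proves (\ref{eq:f0}).

\medskip\noindent\emph{Step iii): the leaders of one generation.}
Fix $g\ge0$ and put $X_g:=\{a\in X:\gamma(a)=g\}$. Suppose that each corrector anchored in $X_g$ has been assigned an even charge of modulus at most $K-1$. For each of them, fix two signings with that charge and with opposite signs of the leader. We shall choose between the two.

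In this step, for $A\subset\R$, we write $T_A$ and $\|A\|$ for $T_{A\cap X_g}$ and $\|A\cap X_g\|$. We consider only cells that meet $X_g$, and put
\[
\nu(Q):=g-\gamma(Q)\ge0,\qquad y(Q):=\max_{a\in X_g\cap Q}y_a .
\]
For $a\in X_g\cap Q$ we have
\begin{equation}\label{eq:height}
\ell_a\lesssim s(Q)\quad\Longrightarrow\quad y_a\lesssim b^{-\nu(Q)}s(Q).
\end{equation}
This is trivial if $\nu=\nu(Q)\le1$. If $\nu\ge2$ and $Q$ has level $k$, then $y_a\le w(a)<s_{k+\nu-2}$. Otherwise Lemma \ref{lem:tree}.2 would give $g\le\gamma(Q)+\nu-1$.

We describe a procedure, by induction on $\nu=\nu(Q)$. Its inputs are a cell $Q$, a sign $\sigma$, and a \emph{target} $t$. The target must satisfy $d:=\dist(t,Q)\ge s(Q)$ and $|t-a|\ge\ell_a$ for all $a\in X_g\cap Q$. With $\mu:=\max_{a\in X_g\cap Q}y_a/|t-a|$, the procedure chooses the signings in $X_g\cap Q$ so that
\begin{equation}\label{eq:proc}
\sigma T_Q(t)\ge2^{-\nu-3}\mu,\qquad |T_{Q\cap I}(t)|\le6^{\nu+1}\mu\quad\text{for every interval }I.
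\end{equation}
By Lemma \ref{lem:tail}.3, this implies
\begin{equation}\label{eq:procmom}
\|Q\|\lesssim6^\nu y(Q).
\end{equation}

If $\nu=0$, then $Q$ is spinal and $X_g\cap Q$ consists of the tip alone. Lemma \ref{lem:tail}.1 gives (\ref{eq:proc}). If $\nu\ge1$, we cover $X_g\cap Q$ by disjoint smaller cells, called \emph{items}, as follows.
\begin{itemize}
\item If $Q$ is not spinal, the items are its children. All of them are called \emph{outer}.
\item Let $Q$ be spinal with tip $a_0$. Then $a_0\notin X_g$. For $k$ at least the level of $Q$, put $Q_k:=Q_k(a_0)$. The items of \emph{rank} $k$ are the cells of level $k+2$ in $Q_k\setminus Q_{k+1}$; there are boundedly many of them. Let $\eta_k$ be the largest value of $y(\cdot)$ on these items, or $0$ if there are none. Choose $k^*$ to maximize $2^k\eta_k$, and put $L:=c(\nu+1)$, where $c$ is a large absolute integer. Items of rank greater than $k^*+L$ are \emph{inner}, and the others are \emph{outer}.
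\end{itemize}
Each item $Q'$ has $\nu(Q')\in\{\nu-1,\nu-2\}$, and $t$ is a valid target for it. In the spinal case, $a_0$ is a valid target as well, because its distance from an item of rank $k$ is at least $s_{k+1}/30$.

Run the procedure on the inner items with target $a_0$, in order of increasing rank. Each time, take the sign opposite to the sum of their contributions at $a_0$ so far. By (\ref{eq:procmom}) and Lemma \ref{lem:tail}.2, the inner items contribute to any $T_{Q\cap I}(t)$ at most
\[
O\Big(6^\nu\sum_{k>k^*+L}\eta_k/d\Big)=O(6^\nu2^{-L}\mu).
\]
Here we used $\eta_k\le2^{k^*-k}\eta_{k^*}$ and $\eta_{k^*}\le2d\mu$. We fix $c$ so that this contribution is at most $2^{-\nu-3}\mu$. The same two inequalities show that the maximum defining $\mu$ is attained in an outer item.

Put $\beta:=6^\nu\mu$. Run the procedure on the outer items with target $t$, from left to right. Let $S$ denote $\sigma$ times the sum of their contributions at $t$ so far. Use the sign $\sigma$ if $S\le2\beta$, and $-\sigma$ otherwise. Each item moves $S$ in the intended direction by at most $\beta$, so $S$ stays in $[0,3\beta]$. If $-\sigma$ is ever used, then $S\ge\beta$ from then on. If it is never used, the item attaining $\mu$ makes the final value at least $2^{-\nu-2}\mu$. An interval $I$ cuts at most two items, so the outer items contribute at most $5\beta$ to $|T_{Q\cap I}(t)|$. Adding the inner items, we obtain (\ref{eq:proc}).

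In the spinal case, the procedure also achieves
\begin{equation}\label{eq:spine}
|T_{Q_k\setminus Q_{k'}}(a_0)|\lesssim2^{-\nu}\qquad\text{for all }k'\ge k\ge\text{the level of }Q.
\end{equation}
For $\nu=0$ the sum is empty. For $\nu\ge1$, an item of rank $l$ contributes $O(6^\nu\eta_l/s_l)$ at $a_0$, by (\ref{eq:procmom}) and Lemma \ref{lem:tail}.2. Its anchors satisfy $\ell_a\le|a-a_0|\le s_l$, so this is $O((6/b)^\nu)$ by (\ref{eq:height}). The ranks $l\le k^*$ together contribute $O((6/b)^\nu)$ in absolute value, since $\eta_l/s_l\le(2/b)^{k^*-l}\eta_{k^*}/s_{k^*}$. The next $L$ ranks contribute $O((\nu+1)(6/b)^\nu)$. The running sums of the inner items never exceed their largest term in modulus. This proves (\ref{eq:spine}).

Now run the procedure on the root, with any distant target. Consider a cell that meets $X_g$ and on which the procedure is not called. It is either a lower cell of a spine that the procedure has entered, or a non-principal child of a cell of such a spine. In the second case, its children that meet $X_g$ are items. Two conclusions follow.

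First, (\ref{eq:spine}) holds on \emph{every} spine from its second cell onwards; the sum is empty if that cell misses $X_g$. Second, for \emph{every} cell $Q$ meeting $X_g$,
\begin{equation}\label{eq:cell}
\|Q\|\lesssim2^{-\nu(Q)}s(Q),\qquad\text{provided that }\ell_a\lesssim s(Q)\text{ on }X_g\cap Q.
\end{equation}
If the procedure is called on $Q$, this follows from (\ref{eq:height}) and (\ref{eq:procmom}). If $\nu(Q)=0$, it follows from (\ref{eq:height}) alone. In the remaining cases, $X_g\cap Q$ is covered by items $Q'\subset Q$ of one spine, boundedly many for each level. These items have $\nu(Q')\ge\nu(Q)-2$, and their anchors satisfy $\ell_a\le b^2s(Q')$. Summing their bounds gives (\ref{eq:cell}).

\medskip\noindent\emph{Step iv): interaction between generations.}
For any $a\in X$, let $U_g^a$ be the sum of the tails anchored in $X_g\setminus\{a\}$. We claim that, after Step iii),
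\begin{equation}\label{eq:gen}
|U_g^a(a)|\lesssim\min\{1,2^{\gamma(a)-g}\},\qquad
|U_g^a(t)-U_g^a(a)|\lesssim2^{-|g-\gamma(a)|}\quad(t\in N_a).
\end{equation}
Put
\[
A_k:=\{a'\in X_g:\ s_{k+1}<|a'-a|\le s_k\},\qquad \theta_k:=2^{-|g-\gamma_k(a)|}.
\]
If $A_k\ne\emptyset$, it meets at most ten cells of level $k$. Their generations differ from $\gamma_k(a)$ by at most $1$, by Lemma \ref{lem:tree}.3. Every anchor $a'$ in these cells is within $2s_k$ of another anchor, so $\ell_{a'}\le2s_k$. Hence (\ref{eq:cell}) gives $\|A_k\|\lesssim\theta_ks_k$.

Let $Y$ be the intersection of $A_k$ with boundedly many intervals. Suppose that $|t-a'|\ge|a-a'|/2$ for all $a'\in Y$, which is always true for $t\in N_a$. Then $|t-a'|\gtrsim\max\{s_k,|t-a|\}$, and Lemma \ref{lem:tail}.2 gives
\begin{equation}\label{eq:ann}
|T_Y(t)|\lesssim\frac{\theta_ks_k}{\max\{s_k,|t-a|\}},\qquad |T_Y'(t)|\lesssim\frac{\theta_k}{s_k}.
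\end{equation}

Suppose next that all steps of the path of $a$ from level $k$ to level $k'\le\infty$ are principal. Then $\theta_l=\theta_k$ on this stretch, and we claim that
\begin{equation}\label{eq:run}
\Big|\sum_{k\le l<k'}T_{A_l}(a)\Big|\lesssim\theta_k .
\end{equation}
We may assume that $k'$ is finite, since $A_l=\emptyset$ for large $l$. By (\ref{eq:ann}), we may also assume that $k'\ge k+4$. Let $a_0$ be the tip of the spine being followed, so that $|a-a_0|\le s_{k'}$. Put
\[
Y:=X_g\cap\big(Q_{k+1}(a)\setminus Q_{k'-1}(a)\big).
\]
For $k\le l<k'$, Lemma \ref{lem:tree}.1 shows that $Q_l(a)$ contains all points within $30s_{l+1}$ of $a$. Hence $Y$ consists of $A_{k+2},\dots,A_{k'-2}$ and of parts of $A_{k+1}$ and $A_{k'-1}$. By (\ref{eq:ann}), the sum in (\ref{eq:run}) equals $T_Y(a)+O(\theta_k)$. Again by (\ref{eq:ann}), $|T_Y'|\lesssim\theta_k/s_{k'}$ between $a$ and $a_0$, so $T_Y(a)=T_Y(a_0)+O(\theta_k)$. Finally, $|T_Y(a_0)|\lesssim\theta_k$ by (\ref{eq:spine}). This proves (\ref{eq:run}).

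The levels at which $\gamma_k(a)$ takes a given value form one such stretch, together with at most one more level. Hence
\[
|U_g^a(a)|\lesssim\sum_{i=0}^{\gamma(a)}2^{-|g-i|},
\]
which gives the first bound in (\ref{eq:gen}).

For the second bound, let $t\ne a$ and put $\theta:=2^{-|g-\gamma(a)|}$. Let $k_1$ be the first level with $s_{k_1}\le|t-a|$. Then $w(a)\ge s_{k_1}$. By Lemma \ref{lem:tree}.2, $\theta_k\lesssim\theta$ for $k\ge k_1$, and $\theta_k\lesssim2^{k_1-k}\theta$ for $k<k_1$. From (\ref{eq:ann}) we get
\[
\sum_{k<k_1}|T_{A_k}(t)-T_{A_k}(a)|\lesssim\sum_{k<k_1}\frac{\theta_k|t-a|}{s_k}\lesssim\theta,\qquad
\sum_{k\ge k_1}|T_{A_k}(t)|\lesssim\sum_{k\ge k_1}\frac{\theta s_k}{|t-a|}\lesssim\theta .
\]
Moreover, $|\sum_{k\ge k_1}T_{A_k}(a)|\lesssim\theta$ by (\ref{eq:ann}), (\ref{eq:run}) and Lemma \ref{lem:tree}.2. This proves (\ref{eq:gen}). Its constants depend neither on the charges nor on $K$.

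\medskip\noindent\emph{Step v): the charges.}
Write $X=\{a_1<\dots<a_p\}$. Put $c_0:=0$, $c_p:=1$, and $c_i:=(a_i+a_{i+1})/2$ for $0<i<p$. Let $g_i$ be the least generation of the one or two anchors adjacent to $c_i$. Let $U_{<g}$ be the sum of the tails of generation less than $g$. We specify the charges through their partial sums $S_i=m_{a_1}+\dots+m_{a_i}$, with $S_0=0$.

We proceed in rounds $g=0,1,2,\dots$. At the start of round $g$, all earlier generations are signed and satisfy (\ref{eq:gen}). For each $i\ge1$ with $g_i=g$, choose an even integer $S_i$ such that
\begin{equation}\label{eq:S}
|S_i+f_0(c_i)+U_{<g_i}(c_i)|\le1 .
\end{equation}
For $i=0$, this inequality holds by (\ref{eq:norm}).

Let $a=a_i\in X_g$ and $l\in\{i-1,i\}$. Then $c_l\in N_a$, and $g-3\le g_l\le g$ by Lemma \ref{lem:tree}.4. In particular, $S_l$ has been chosen. Applying (\ref{eq:gen}) to the earlier generations gives $U_{<g_l}(c_l)=U_{<g}(a)+O(1)$. With (\ref{eq:f0}) and (\ref{eq:S}), this yields
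\begin{equation}\label{eq:level}
|S_l+f_0(a)+U_{<\gamma(a)}(a)|\lesssim\sqrt K,\qquad l\in\{i-1,i\}.
\end{equation}
So the even integer $m_a=S_i-S_{i-1}$ satisfies $|m_a|\le C_1\sqrt K$, with $C_1$ absolute. We fix $K$, once and for all, so that $C_1\sqrt K\le K-1$. All these charges can then be realized. We sign the correctors of generation $g$ by Step iii), which ends the round.

After the last round, let $t\in[0,1]$, and let $a=a_i$ be a nearest anchor. Put $l=i$ if $t\ge a$, and $l=i-1$ otherwise. Then
\[
f_P(t)=S_l+f_0(t)+T_a(t)+\sum_{g\ge0}U_g^a(t).
\]
By (\ref{eq:gen}), the last sum equals $U_{<\gamma(a)}(a)+O(1)$. Now (\ref{eq:f0}), (\ref{eq:level}) and Lemma \ref{lem:tail}.1 give $|f_P(t)|\le K+1+O(\sqrt K)$, which is an absolute constant.
\end{proof}

\section{Conclusions}

We have determined, up to an absolute constant, what can be done to the phase by placing the zeroes and poles of a minimal spectral factor. Every function in the convex hull of the attainable phases can be reached, and this hull always contains a linear function. Consequently, the best uniform approximation error for a prescribed phase, over exponentially many factors, exceeds by at most $C$ the value of the convex problem obtained by allowing $\varepsilon_i\in[-1,1]$ in (\ref{eq:phase}).

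Two questions remain open. The constant given by the proof is far too large for design purposes, whereas our only lower bound is $\pi/2$; we do not know its best value. Moreover, in the matrix case the theorem controls the phase of the determinant and makes no assertion about individual channels. It would be interesting to know for which spectra these can be balanced simultaneously.

\end{document}
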